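# On the cost of a Halley iteration: a proof without operation count formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gundersen and Steihaug compared the Halley class of third order methods with Newton's method for unconstrained optimization. They took the Hessian matrix to have a skyline structure, solved positive definite linear systems by $LDL^T$ factorization, and left out the cost of evaluating derivatives. Under these conditions they proved that the numbers of arithmetic operations per iteration satisfy

$$\frac{W_{\rm Halley}}{W_{\rm Newton}}\le 5 .$$

Their proof derives a formula for the cost of every routine. We give a proof that needs none of these formulas. It rests on one comparison: multiplying the third derivative by a vector costs at most three factorizations and two solves. The argument applies unchanged to any sparsity pattern that contains its own fill-in.

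**Keywords:** Halley class, Newton's method, induced sparsity, skyline structure, sparse factorization

**AMS Subject Classification:** 65K05; 65F50; 90C30

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ have continuous third derivatives, and suppose that we seek a stationary point of

$$\min_{x\in\mathbb R^n} f(x). \tag{1}$$

Newton's method uses the gradient and the Hessian matrix. The methods of the Halley class [2, 3] also use the third derivative, and it is natural to ask how much arithmetic this adds to an iteration.

Gundersen and Steihaug [1, Theorem 5.1] showed that the work grows by a factor of at most five. Their theorem assumes a Hessian matrix with skyline structure and positive definite linear systems solved by $LDL^T$ factorization. It excludes the evaluation of derivatives, a cost studied by Gower and Gower [4].

The proof in [1] is the only one known to us. It expresses the number of stored matrix and tensor elements as sums over the skyline, and finds how often each loop is executed in terms of these two numbers. This gives a cost formula for each of four routines. The formulas are then added for each method, and the totals are divided.

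We compare the routines with one another instead, so that no index set has to be counted. The starting point is a remark in [1, section 4.2] that the loops of the factorization resemble those of the tensor operations. We turn this resemblance into an inequality from which the theorem follows at once. The formulation of the iteration, the notion of induced sparsity and the routines are taken from [1], but no result of that paper is assumed.

The proof also covers general sparse Hessian matrices once fill-in is stored. The description of elimination by its pattern goes back to Parter [5] and Rose [6]. Sparse third derivatives are treated further in [7, 8], which we have not been able to consult, so we claim no priority for this extension.

Sections 2 to 4 recall the methods, the storage scheme and the routines. Section 5 assembles one iteration, and section 5.1 contains the theorem and its proof.

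## 2 The Halley Class

At the current point $x$ write $g=\nabla f(x)$, $H=\nabla^2f(x)$ and $\mathcal T=\nabla^3 f(x)$. For $p\in\mathbb R^n$ let $(p\mathcal T)$ be the symmetric matrix with elements

$$(p\mathcal T)_{ab}=\sum_{c=1}^n p_c\mathcal T_{abc}. \tag{2}$$

Put $s=H^{-1}g$ and $K=H^{-1}(s\mathcal T)$. The next Newton iterate is $x-s$. The member of the Halley class with real parameter $\alpha$ takes

$$x_+=x-(s+u),\qquad u=\tfrac12K(I-\alpha K)^{-1}s .$$

The values $\alpha=0,\frac12,1$ give the Chebyshev, Halley and Super Halley methods. Multiplying the expression for $u$ by $H(I-\alpha K)$, we see that $s$ and $u$ solve

$$Hs=g,\qquad \widehat Hu=\widehat g,\qquad\text{where }\ \widehat H=H-\alpha(s\mathcal T),\quad \widehat g=\tfrac12(s\mathcal T)s. \tag{3}$$

When $\alpha\ne0$ we also have $\widehat g=(g-\widehat Hs)/(2\alpha)$.

## 3 Sparsity

A *pattern* for the Hessian matrix is a set $E$ of pairs $(i,j)$, $n\ge i\ge j\ge1$, that contains every $(i,i)$ and every pair for which $\partial^2f/\partial x_i\partial x_j$ is not identically zero. We call $E$ *closed* if

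$$(i,k)\in E,\quad (j,k)\in E,\quad i\ge j>k\quad\Longrightarrow\quad (i,j)\in E. \tag{4}$$

A *skyline* pattern has the form $E=\{(i,j):\phi_i\le j\le i\}$, where $\phi_i$ is the first stored position in row $i$. Dense and banded patterns are examples. A skyline pattern is closed, since the premise of (4) gives $\phi_i\le k<j\le i$. An arbitrary pattern becomes closed when the fill-in of symmetric Gaussian elimination is added, because (4) is the rule by which fill-in arises.

The tensor is stored on the *induced* set

$$\Delta=\{(i,j,k):\ i\ge j\ge k,\ \ (i,j),(i,k),(j,k)\in E\}. \tag{5}$$

If a second derivative vanishes identically, so do its derivatives. By symmetry, $\mathcal T_{ijk}=0$ for every triple $i\ge j\ge k$ outside $\Delta$, and $(p\mathcal T)_{ij}=0$ for every pair $i\ge j$ outside $E$. Thus both matrices in (3) can be stored on $E$. For a skyline pattern this is the storage scheme of [1].

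## 4 Tensor and Matrix Computations

Let $E$ be closed and let $A$ be a symmetric matrix stored on $E$. As in [1], each addition, subtraction, multiplication or division is one operation, copying and index handling are free, and every stored element is treated as nonzero.

For a skyline pattern, Algorithms 1, 2 and 3 below are Algorithms 2, 3 and 4 of [1], with loops merged and, in the first, the sign of $p$ reversed. These changes do not affect the number of operations.

### 4.1 *The tensor-vector product*

**Algorithm 1** $\ A\leftarrow A-(p\mathcal T)$.

> **for** $(i,j,k)\in\Delta$ **do**
> &emsp; $A_{ij}\leftarrow A_{ij}-p_k\mathcal T_{ijk}$
> &emsp; **if** $k<j$ **then** $A_{ik}\leftarrow A_{ik}-p_j\mathcal T_{ijk}$
> &emsp; **if** $j<i$ **then** $A_{jk}\leftarrow A_{jk}-p_i\mathcal T_{ijk}$

Each distinct value among $i,j,k$ serves once as the summation index $c$ in (2). Hence every term of (2) with $a\ge b$ that can be nonzero is used exactly once.

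### 4.2 *Factorization, solve and matrix-vector product*

A positive definite matrix has a factorization $A=LDL^T$, with $L$ unit lower triangular and $D$ diagonal with elements $D_j>0$. Written by elements, it reads

$$L_{ij}D_j=A_{ij}-\sum_{k<j}(L_{ik}D_k)L_{jk},\qquad i\ge j. \tag{6}$$

By (4) and induction on $j$, we have $L_{ij}=0$ outside $E$. So (6) is needed only for $(i,j)\in E$, and only the terms with $(i,j,k)\in\Delta$ contribute. The next algorithm evaluates (6), keeping $L_{ik}D_k$ in $a_k$ while it works on row $i$.

**Algorithm 2** Factorization $A=LDL^T$.

> **for** $(i,j)\in E$, row by row and from left to right, **do**
> &emsp; $a_j\leftarrow A_{ij}$
> &emsp; **for** $k<j$ with $(i,j,k)\in\Delta$ **do** $a_j\leftarrow a_j-a_kL_{jk}$
> &emsp; **if** $j<i$ **then** $L_{ij}\leftarrow a_j/D_j$ **else** $D_i\leftarrow a_i$

The remaining routines are the usual substitutions and the usual symmetric product.

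**Algorithm 3** Solve, $b\leftarrow (LDL^T)^{-1}b$.

> **for** $(i,j)\in E$ with $j<i$, by increasing $i$, **do** $b_i\leftarrow b_i-L_{ij}b_j$
> **for** $i=1,\dots,n$ **do** $b_i\leftarrow b_i/D_i$
> **for** $(i,j)\in E$ with $j<i$, by decreasing $i$, **do** $b_j\leftarrow b_j-L_{ij}b_i$

**Algorithm 4** Product, $y\leftarrow As$.

> **for** $i=1,\dots,n$ **do** $y_i\leftarrow A_{ii}s_i$
> **for** $(i,j)\in E$ with $j<i$ **do** $y_i\leftarrow y_i+A_{ij}s_j$ and $y_j\leftarrow y_j+A_{ij}s_i$

## 5 The Cost of an Iteration

Let $C$, $F$, $S$ and $M$ be the numbers of operations in Algorithms 1, 2, 3 and 4, respectively. We regard $g$, $H$, $\mathcal T$ and the constants $\alpha$ and $2\alpha$ as given. Table 1 shows one iteration for $\alpha\neq0$. It consists of steps 1 to 12 of [1, section 5], grouped into five lines.

Table 1. One iteration of a method in the Halley class.

| Line | Computation | Cost |
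|---|---|---|
| 1 | Factorize $H$ and solve $Hs=g$ | $F+S$ |
| 2 | $p=\alpha s$ and $\widehat H=H-(p\mathcal T)$ | $n+C$ |
| 3 | $\widehat g=(g-\widehat Hs)/(2\alpha)$ | $M+2n$ |
| 4 | Factorize $\widehat H$ and solve $\widehat Hu=\widehat g$ | $F+S$ |
| 5 | $x_+=x-(s+u)$ | $2n$ |

For $\alpha=0$ we replace line 2 by $p=-\frac12s$ and $B=0-(p\mathcal T)$, replace line 3 by $\widehat g=Bs$, and reuse the factors of $H$ in line 4. No line becomes more expensive.

Newton's method consists of line 1 and the subtraction $x-s$. The numbers of operations in one iteration therefore satisfy

$$W_{\rm Newton}=F+S+n,\qquad W_{\rm Halley}\le 2F+2S+M+C+5n, \tag{7}$$

with equality when $\alpha\ne0$.

### 5.1 *Comparison with Newton's method*

THEOREM 5.1 *Let $f$ be three times continuously differentiable, and let its Hessian matrix have a skyline pattern or, more generally, a closed pattern. Let $\alpha\in\mathbb R$, and assume that $H$ and $\widehat H$ in (3) are positive definite. For the iterations described above, with the evaluation of derivatives excluded,*

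$$\frac{W_{\rm Halley}}{W_{\rm Newton}}\le5 .$$

*Proof* The solve and the matrix-vector product each spend four operations on an off-diagonal pair of $E$ and one on a diagonal pair. Hence $M=S$.

Now take a triple $(i,j,k)\in\Delta$.

- If $k<j$, Algorithm 1 spends at most six operations on it. This is three times what the factorization spends on the same triple.
- If $k=j$, Algorithm 1 spends four operations on it when $j<i$ and two when $j=i$. This is at most twice what the solve spends on the pair $(i,j)$.

Different triples are compared with different operations, so

$$C\le 3F+2S. \tag{8}$$

By (7), $W_{\rm Halley}\le 5F+5S+5n=5W_{\rm Newton}$. □

5.1.1 ***Sharpness.*** The same comparison gives the exact gap for $\alpha\neq0$. Inequality (8) is wasteful in just three places for each off-diagonal pair $(i,j)\in E$:

- The triple $(i,i,j)$ is allowed six operations and uses four.
- The triple $(i,j,j)$ is allowed eight operations and uses four.
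- The division that produces $L_{ij}$ contributes three unused operations to $3F$.

If $E$ has $m$ off-diagonal pairs, it follows that

$$5W_{\rm Newton}-W_{\rm Halley}=3F+2S-C=9m .$$

For a skyline pattern this is the identity with which the proof in [1] ends. The ratio equals 5 for a diagonal pattern. For a dense pattern it tends to 5 as $n\to\infty$, since $m=\binom n2$ and $F\ge2\binom n3$.

5.1.2 ***Chebyshev's method.*** The proof of Theorem 5.1 in [1] uses the cost of the iteration in Table 1. For $\alpha=0$ that paper also gives a separate routine for $(s\mathcal T)s$, and our theorem makes no claim about it. Indeed, for a diagonal pattern the totals in [1, Table 2] are $11n$ with that routine and $2n$ for Newton's method. The variant described after Table 1 keeps the bound 5 for $\alpha=0$ as well.

## 6 Conclusions

For a skyline or other closed pattern, the tensor-vector product costs at most three factorizations and two solves, and the matrix-vector product costs as much as one solve. The rest of a Halley iteration with positive definite systems, apart from evaluating derivatives, is at most two factorizations, two solves and five vector operations. The total is at most five of each, and a Newton iteration uses one of each.
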